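# Updating Differential Privacy Guarantees for Heterogeneous Compositions: Fast Algorithms and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fourier accountant evaluates $(\varepsilon,\delta)$-guarantees on a grid of $n$ points. Koskela and Honkela (2021) used the Plancherel theorem to update its value in $O(n)$ time. We show how far this can be improved when there are $m$ distinct mechanisms and the value is needed within error $\eta$. For a composition that grows by one mechanism in each of $n$ steps, with $\log^2 n\le m\le n$ and $\eta\le 1/n$, we give a deterministic online algorithm with amortised update time $n^{O(\sqrt\xi)}$, where $\xi=\log m\cdot\log(1/\eta)/\log^2 n$. Under the Orthogonal Vectors Hypothesis, update time $O(n^{1-\gamma})$ after $O(n^p)$ pre-computation is impossible once $\xi$ exceeds a constant depending on $\gamma>0$ and $p$. When the numbers of compositions may change arbitrarily, and they and $1/\eta$ are polynomial in $n$, the threshold is at $m=\Theta(\log n)$. Below it, a query takes $n^{o(1)}$ time after $n^{2+o(1)}$ pre-computation. Above it, the exponent of the Plancherel update is optimal for sufficiently small inverse-polynomial errors, assuming the Strong Exponential Time Hypothesis.

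## 1 Introduction

Algorithms that satisfy differential privacy (DP) (Dwork et al., 2006) are usually built by composing many simple mechanisms. Computing the optimal guarantee of a heterogeneous composition exactly is #P-hard (Murtagh and Vadhan, 2018). It can, however, be approximated accurately by placing the privacy loss distributions (PLDs) of Sommer et al. (2019) on a grid and convolving them with the Fast Fourier Transform (FFT). This is the Fourier accountant of Koskela et al. (2020), which Koskela and Honkela (2021) extended to heterogeneous compositions.

Later work has reduced the cost of evaluating one composition, through sharper error analysis (Gopi et al., 2021), evolving grids (Ghazi et al., 2022), better discretisations (Doroshenko et al., 2022) and high-precision quadrature (Su et al., 2026). Often many related compositions must be evaluated, for example one after every training step. For this purpose Koskela and Honkela (2021, Lemma 11) pre-compute the Fourier transforms and obtain each new value in $O(n)$ time, where $n$ is the grid size. Koskela et al. (2023) use the same formula for individual privacy accounting.

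For homogeneous compositions the successive values are weighted power sums, which can be computed together in nearly linear arithmetic complexity (see Kaltofen and Lakshman, 1988). For general heterogeneous compositions at arbitrary inverse-polynomial accuracy, we know of no earlier accountant with sublinear update time, and of no lower bound.

**Our Contribution.** Let $m$ be the number of distinct mechanisms and $\eta$ the tolerated error.

- We give a deterministic online algorithm that reports the value of the Fourier accountant after each of $k$ steps. If $m=n^{o(1)}$, and $k$ and $1/\eta$ are polynomial in $n$, its total time is $(n+k)\,n^{o(1)}$ instead of $O(nk)$. The PLDs on the grid are arbitrary (Theorem 6).
- Under the Orthogonal Vectors Hypothesis, we show where such a speed-up ends. For $k=n$, $\log^2n\le m\le n$ and $\eta\le1/n$, the amortised update time passes from $n^{o(1)}$ to $n^{1-o(1)}$ at $\log m\cdot\log(1/\eta)=\Theta(\log^2 n)$ (Theorem 9 and Corollary 10).
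- For arbitrary numbers of compositions, with $k$ and $1/\eta$ polynomial in $n$, we obtain query time $n^{o(1)}$ when $m=o(\log n)$. Under the Strong Exponential Time Hypothesis, $O(\log n)$ mechanisms can already force nearly linear query time (Theorems 7 and 11).

Several of our tools are known. Periodic rebuilding is standard in dynamic algebraic algorithms (Reif and Tate, 1997), and tabulating the terms of an expansion by FFT appears in Anderson and Dahleh (1996). We span large Fourier coefficients by a dissociated set, as in Chang (2002), and our count of rebuilds resembles the eluder argument of Russo and Van Roy (2013). The reductions use the sets of Behrend (1946) to enforce consistency, following Abboud et al. (2014, 2019). In particular, the encoding in Theorem 11 adapts the Subset Sum reduction of Abboud et al. (2019).

## 2 Differential Privacy

**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
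$$\Pr(\mathcal M(X)\in E)\le \mathrm e^\varepsilon\Pr(\mathcal M(Y)\in E)+\delta$$
for all neighbouring data sets $X,Y$ and all events $E$. The least such $\delta$ is called tight.

As in Koskela and Honkela (2021), we fix $X$ and $Y$ and consider non-adaptive compositions of independent discrete mechanisms. Throughout, $\log$ has base 2.

## 3 Privacy Loss Distribution

### 3.1 Tight Bounds for Compositions

Let $f_X$ and $f_Y$ be the output distributions of a mechanism. Its PLD is the law of $\ln(f_X(o)/f_Y(o))$ for $o\sim f_X$. If $S$ is the sum of independent samples from the PLDs of the composed mechanisms, put
$$\delta_{X/Y}(\varepsilon)=\mathbb E\,(1-\mathrm e^{\varepsilon-S})_+ .$$
The tight $\delta$ for the pair is $\max\{\delta_{X/Y}(\varepsilon),\delta_{Y/X}(\varepsilon)\}$ (Sommer et al., 2019; Koskela and Honkela, 2021, Theorem 4). The accountant treats each direction separately. Mass at $+\infty$ enters only through a scalar product over the mechanisms, so we normalise the finite parts of the PLDs to have mass one.

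### 3.2 The Plancherel Update

Let $L>0$, let $n$ be even and put $\Delta x=2L/n$. We identify the grid point $g\Delta x$, $-n/2\le g<n/2$, with $g\in\mathbb Z_n$. A *library* consists of probability vectors $\omega_1,\dots,\omega_m$ on $\mathbb Z_n$. For counts $\mathbf k=(k_1,\dots,k_m)$, the Fourier accountant returns
$$\widetilde\delta(\mathbf k)=\langle w,\ \omega_1^{*k_1}*\cdots*\omega_m^{*k_m}\rangle,\qquad w(g)=(1-\mathrm e^{\varepsilon-g\Delta x})_+,$$
where the convolution is cyclic. Write
$$\chi_t(g)=\mathrm e^{-2\pi\mathrm itg/n},\qquad \varphi_j(t)=\sum_g\omega_j(g)\chi_t(g),\qquad \Phi_{\mathbf k}(t)=\prod_j\varphi_j(t)^{k_j}.$$
The Plancherel theorem gives
$$\widetilde\delta(\mathbf k)=\sum_{t\in\mathbb Z_n}c_t\,\Phi_{\mathbf k}(t),\qquad c_t=\frac1n\sum_g w(g)\overline{\chi_t(g)},\qquad |c_t|\le1. \tag{3.1}$$
Adding one mechanism therefore costs $O(n)$ operations.

**Definition 2.** Let a library, $\varepsilon$, $k$ and $\eta\in(0,1)$ be given.

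- In the *running problem*, $k$ indices from $\{1,\dots,m\}$ arrive one at a time. After each arrival we must output $\widetilde\delta$ of the current counts within error $\eta$.
- In the *query problem*, after pre-computation we receive arbitrary count vectors $\mathbf k$ with $\sum_jk_j\le k$. For each we must output $\widetilde\delta(\mathbf k)$ within error $\eta$.

Any discretisation may be used to form the library. A strict upper bound based on $\widetilde\delta$ remains strict if $\eta$ is added to our output.

## 4 Upper Bounds for the Update Time

Put $\ell=\log n$, $\beta=\lceil\log(k+1)\rceil$ and $\Lambda=\lceil\log(4nmk/\eta)\rceil$. By (3.1), an error of $2^{-\Lambda}$ in every $\Phi_{\mathbf k}(t)$ causes an error of at most $\eta/4$ in $\widetilde\delta(\mathbf k)$. Proofs are given in Appendix A.

### 4.1 Decay of the Fourier Coefficients

Define
$$\sigma_j(t)^2=1-|\varphi_j(t)|^2,\qquad V_{\mathbf k}(t)=\sum_jk_j\sigma_j(t)^2 .$$
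Then
$$|\Phi_{\mathbf k}(t)|\le \mathrm e^{-V_{\mathbf k}(t)/2}. \tag{4.1}$$

A *signed sum* of a set $B\subseteq\mathbb Z_n$ is a linear combination of its elements with coefficients in $\{-1,0,1\}$. If $t$ is such a sum, then
$$|\chi_t(g)-1|\le\sum_{t'\in B}|\chi_{t'}(g)-1|\quad\text{for all }g. \tag{4.2}$$
We have $\sigma_j(t)^2=\frac12\mathbb E|\chi_t(Z-Z')-1|^2$ for independent $Z,Z'\sim\omega_j$. Hence (4.2) and the Cauchy–Schwarz inequality give
$$V_{\mathbf k}(t)\le|B|\sum_{t'\in B}V_{\mathbf k}(t'). \tag{4.3}$$

**Lemma 3.** Scan a sequence in $\mathbb Z_n$, and keep each element that is not a signed sum of the elements kept before it. At most $\ell$ elements are kept.

Thus a few frequencies control the decay of a whole set of frequencies.

### 4.2 Centring and Tabulation

A coefficient that decays slowly may still rotate quickly. We remove the rotation by translating the binary powers of the PLDs. For *centres* $g_{j,b}\in\mathbb Z_n$, $1\le j\le m$, $0\le b<\beta$, and a set $A$ of pairs $(j,b)$, put
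$$z_{j,b}(t)=\varphi_j(t)^{2^b}\,\overline{\chi_t(g_{j,b})}-1,\qquad z_A(t)=\prod_{(j,b)\in A}z_{j,b}(t).$$
For a count vector $\mathbf a$, let $I(\mathbf a)$ be the set of pairs $(j,b)$ such that binary digit $b$ of $a_j$ is one. Let $g(\mathbf a)=\sum_{(j,b)\in I(\mathbf a)}g_{j,b}$. Then
$$\Phi_{\mathbf a}(t)=\chi_t(g(\mathbf a))\sum_{A\subseteq I(\mathbf a)}z_A(t). \tag{4.4}$$
For $\Gamma\subseteq\mathbb Z_n$, one FFT gives all $n$ entries of the table
$$\mathcal T[\Gamma,\mathbf k,A](g)=\sum_{t\in\Gamma}c_t\,\Phi_{\mathbf k}(t)\,z_A(t)\,\chi_t(g).$$
By (4.4),
$$\sum_{t\in\Gamma}c_t\,\Phi_{\mathbf k+\mathbf a}(t)=\sum_{A\subseteq I(\mathbf a)}\mathcal T[\Gamma,\mathbf k,A](g(\mathbf a)). \tag{4.5}$$
Both of our algorithms choose the centres so that few terms of (4.5) are needed.

### 4.3 Growing Compositions

Set
$$M=m\beta,\qquad u=\big\lceil\sqrt{\Lambda\log(M+1)}\,\big\rceil,\qquad d=\lceil\Lambda/u\rceil,\qquad\theta=\frac{4^{-u}}{2\ell M}.$$

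> **Algorithm 1: Fourier Accountant for Growing Compositions**
>
> Set $\mathbf k=\mathbf a=0$ and start a phase.
>
> *To start a phase:*
> 1. Compute $\Gamma=\{t:V_{\mathbf k}(t)\le2\Lambda\}$. Let $B$ be the set kept when Lemma 3 is applied to $\Gamma$.
> 2. For each $j$, compute $v_j=\sum_{t\in B}\sigma_j(t)^2$.
> 3. For each $(j,b)$, choose $g_{j,b}$ to maximise $\sum_{t\in B}\operatorname{Re}\big(\varphi_j(t)^{2^b}\overline{\chi_t(g)}\big)$ over $g\in\mathbb Z_n$.
> 4. Compute $\mathcal T[\Gamma,\mathbf k,A]$ for every $A$ with $|A|\le d$.
>
> *When index $j$ arrives:*
> 1. Increase $a_j$ by one.
> 2. If $\sum_ia_iv_i>\theta$, set $\mathbf k\leftarrow\mathbf k+\mathbf a$ and $\mathbf a\leftarrow0$, and start a new phase.
> 3. Output $\sum_{A\subseteq I(\mathbf a),\,|A|\le d}\mathcal T[\Gamma,\mathbf k,A](g(\mathbf a))$.

**Lemma 4.** Every output of Algorithm 1 is within $\eta/4$ of $\widetilde\delta(\mathbf k+\mathbf a)$.

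Starting a phase is expensive. The key fact is that no sequence of mechanisms can force it to happen often.

**Lemma 5.** Algorithm 1 completes at most $\ell+2\ell^3\Lambda/\theta$ phases.

**Theorem 6.** For every library, Algorithm 1 solves the running problem with
$$(n+k)\cdot2^{O\left(\sqrt{\Lambda\log(2m\log 2k)}\right)}$$
operations, including all pre-computation. If $m=n^{o(1)}$, and $k$ and $1/\eta$ are polynomial in $n$, this is $(n+k)\,n^{o(1)}$.

### 4.4 Arbitrary Numbers of Compositions

When counts may decrease, a negligible frequency can become relevant again, and Lemma 5 has no analogue. Instead, we group the frequencies in advance by their rates of decay.

**Theorem 7.** For every library, the query problem can be solved deterministically with $n^2\,2^{O(\sqrt{m\Lambda})}$ operations of pre-computation and $2^{O(\sqrt{m\Lambda})}$ operations per query. If $m=o(\log n)$, and $k$ and $1/\eta$ are polynomial in $n$, these bounds are $n^{2+o(1)}$ and $n^{o(1)}$.

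Both theorems also hold when bit operations are counted (Appendix A.6).

## 5 Lower Bounds for the Update Time

We consider bounded-error randomised algorithms on a word RAM. Proofs are given in Appendix B.

**Definition 8.** The *Strong Exponential Time Hypothesis* (SETH) states that for every $\gamma>0$ there is an $f$ such that satisfiability of $f$-CNF formulas with $v$ variables cannot be decided in time $O(2^{(1-\gamma)v})$ (Impagliazzo and Paturi, 2001).

The *Orthogonal Vectors Hypothesis* (OVH) states that for every $\gamma>0$ there is a $c\ge1$ for which the following cannot be decided in time $O(N^{2-\gamma})$: given two sets of $N$ vectors in $\{0,1\}^{\lceil c\log N\rceil}$, is some vector of the first orthogonal to some vector of the second?

SETH implies OVH (Williams, 2005).

### 5.1 Growing Compositions

A reduction to the running problem cannot undo a question that it has asked, since mechanisms are never removed. We construct a library for which $\delta_{X/Y}$ is, after a known normalisation, a polynomial in the counts. Its highest finite differences do not depend on the earlier steps.

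**Theorem 9.** Assume OVH. For all $\gamma>0$ and $p\ge1$ there is a constant $C$ with the following property. Let $m=m(n)$ be computable in polynomial time, with $\log^2n\le m\le n$, and suppose that
$$\log m\cdot\log(1/\eta)\ge C\log^2n .$$
Then no algorithm can pre-process libraries of at most $m$ PLDs in time $O(n^p)$ and solve the running problem for $k=n$ in further time $O(n^{2-\gamma})$. This holds for $\varepsilon=1$ and $L=4$, even if the whole sequence is revealed at once after the pre-computation.

Combining Theorems 6 and 9 locates the threshold.

**Corollary 10.** Let $k=n$, let $m$ be as in Theorem 9 and let $\eta\le1/n$. Put
$$\xi=\frac{\log m\cdot\log(1/\eta)}{\log^2n}.$$
The running problem can be solved with amortised update time $n^{O(\sqrt\xi)}$, which is $n^{o(1)}$ if $\xi\to0$. If $\xi\to\infty$ and OVH holds, amortised update time $O(n^{1-\gamma})$ is impossible for every $\gamma>0$, even with polynomial pre-computation.

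### 5.2 Arbitrary Numbers of Compositions

**Theorem 11.** Assume SETH. For all $\gamma>0$ and $p\ge1$ there is a constant $C$ such that the query problem with $m\le C\log n$ and $\eta=n^{-C}$ cannot be solved with pre-computation time $O(n^p)$ and query time $O(n^{1-\gamma})$. This holds for $\varepsilon=1$ and $L=4$, even if all counts are 0 or 1.

For these same $m$ and $\eta$, Theorem 6 gives amortised update time $n^{o(1)}$ over $n$ steps. Under SETH, the two problems therefore differ by an almost linear factor.

**Remark 12.** Both reductions use only approximations of the true value $\delta_{X/Y}(1)$, so the hardness is not caused by periodisation. It also applies to the tight two-sided $\delta$. Indeed, add a mechanism with $f_X=(1-\mathrm e^{-1},\mathrm e^{-1})$ and $f_Y=(0,1)$. At $\varepsilon=0$ both directions equal the total variation distance, so the enlarged composition has tight $\delta(0)=1-\mathrm e^{-1}+\mathrm e^{-1}\delta_{X/Y}(1)$.

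## 6 Conclusions

We have located, under OVH and SETH, the thresholds at which subpolynomial updates of the Fourier accountant give way to nearly linear ones. In the parameter ranges stated above, they are $\log m\cdot\log(1/\eta)=\Theta(\log^2n)$ for growing compositions and $m=\Theta(\log n)$ for arbitrary queries.

The results are asymptotic, and we do not claim a speed-up at the grid sizes used in current software. The accuracy needed in the lower bounds depends on $\gamma$ and $p$. The exact exponent of the update time at the thresholds, for example for $m=\sqrt n$ and $\eta=n^{-2}$ in the running problem, remains open.

## A Proofs for the Results of Section 4

### A.1 Lemma 3 of the Main Text

Suppose two different subsets of the kept elements had the same sum. The last element of their symmetric difference would then be a signed sum of earlier kept elements, which is impossible. So the subset sums are distinct, and there are at most $n$ of them. ∎

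### A.2 Lemma 4 of the Main Text

Fix a phase and a pair $(j,b)$. Let $Z\sim\omega_j^{*2^b}$ and define
$$Q(g)=\sum_{t\in B}\mathbb E|\chi_t(Z-g)-1|^2=2\sum_{t\in B}\Big(1-\operatorname{Re}\big(\varphi_j(t)^{2^b}\overline{\chi_t(g)}\big)\Big).$$
The centre $g_{j,b}$ minimises $Q$. Averaging over $g\sim\omega_j^{*2^b}$ gives
$$Q(g_{j,b})\le2\sum_{t\in B}\Big(1-(1-\sigma_j(t)^2)^{2^b}\Big)\le2^{b+1}v_j .$$
Every $t\in\Gamma$ is a signed sum of $B$. By (4.2) and Cauchy–Schwarz,
$$|z_{j,b}(t)|=|\mathbb E\chi_t(Z-g_{j,b})-1|\le\sqrt{\ell\,Q(g_{j,b})}\le\sqrt{2\ell\,2^bv_j}.$$

Whenever an output is made, $\sum_ja_jv_j\le\theta$. Since $|I(\mathbf a)|\le M$, it follows that for $t\in\Gamma$,
$$\sum_{(j,b)\in I(\mathbf a)}|z_{j,b}(t)|\le\Big(2\ell M\sum_ja_jv_j\Big)^{1/2}\le2^{-u}.$$
The terms of (4.4) with $|A|>d$ thus have total modulus at most $\sum_{r>d}2^{-ur}\le2^{-ud}\le2^{-\Lambda}$. Multiplication by $\Phi_{\mathbf k}(t)$ does not increase this error.

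For $t\notin\Gamma$, (4.1) gives $|\Phi_{\mathbf k+\mathbf a}(t)|\le\mathrm e^{-\Lambda}$. By (3.1) and (4.5), the total error is at most $n2^{-\Lambda}\le\eta/4$. ∎

### A.3 Lemma 5 of the Main Text

Let $\mathbf a^1,\dots,\mathbf a^E$ be the count vectors of the completed phases, each including the arrival that ended it. In phase $i$ we have $\sum_{t\in B}V_{\mathbf a^i}(t)>\theta$, where $B\subseteq\Gamma$ and $|B|\le\ell$. So there is a frequency $t_i$ with
$$V_{\mathbf a^i}(t_i)>\theta/\ell\qquad\text{and}\qquad\sum_{h<i}V_{\mathbf a^h}(t_i)\le2\Lambda. \tag{A.1}$$

Apply Lemma 3 to the reversed sequence $t_E,\dots,t_1$, and let $K$ be the set of kept indices. If $i\notin K$, then $t_i$ is a signed sum of the $t_h$ with $h\in K$ and $h>i$. By (4.3),
$$\theta/\ell<\ell\sum_{h\in K,\ h>i}V_{\mathbf a^i}(t_h).$$
Summing over $i\notin K$ and using the second part of (A.1), we get
$$(E-\ell)\,\theta/\ell\le\ell\sum_{h\in K}\sum_{i<h}V_{\mathbf a^i}(t_h)\le2\ell^2\Lambda .$$
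This is the claimed bound. ∎

### A.4 Theorem 6 of the Main Text

Correctness is Lemma 4. Since $M\le mk$, we have $1\le\log(M+1)\le\Lambda$. Hence $M+1\le2^u$ and $\ell\le\Lambda\le u^2$. The number of sets $A$ with $|A|\le d$ is at most
$$(M+1)^d\le(M+1)\,2^{\Lambda\log(M+1)/u}\le2^{2u}.$$

At the start of a phase, $B$ is found in $O(n\ell)$ operations by maintaining the set of its signed sums as an array. Each centre is found by exhaustive search in $O(n\ell)$ operations, and each table needs one FFT. Starting a phase therefore costs $n2^{O(u)}$, and each output costs $2^{O(u)}$.

As $1/\theta=2^{O(u)}$, Lemma 5 gives $2^{O(u)}$ phases. The total cost is $(n+k)2^{O(u)}$. ∎

### A.5 Theorem 7 of the Main Text

If $m>\Lambda$, direct evaluation of (3.1) meets the claimed bounds. Assume $m\le\Lambda$. We use the estimate
$$\binom{a+m}{m}=\sum_i\binom ai\binom mi\le\sum_i\frac{(am)^i}{(i!)^2}\le\mathrm e^{2\sqrt{am}}. \tag{A.2}$$

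**Levels.** Let $h_j(t)$ be the largest $h\in\{0,\dots,\beta\}$ with $2^h\sigma_j(t)^2\le1$. For a query $\mathbf k$, put $q_j(t)=\lfloor k_j/2^{h_j(t)}\rfloor$. If $q_j(t)>0$, then $h_j(t)<\beta$, and maximality gives $k_j\sigma_j(t)^2\ge q_j(t)/2$. By (4.1), frequencies with $\sum_jq_j(t)>4\Lambda$ satisfy $|\Phi_{\mathbf k}(t)|\le\mathrm e^{-\Lambda}$, and we omit them.

We partition the remaining frequencies by the vector $\mathbf q=(q_j(t))_j$, which takes at most $\binom{4\Lambda+m}{m}$ values. The function $h\mapsto\lfloor k_j/2^h\rfloor$ is monotone. Each part therefore consists of the frequencies whose level vector $(h_j(t))_j$ lies in an axis-parallel box.

**Canonical sets.** We use a range tree (Bentley, 1980), with the binomial count going back to Monier (1980). Sort the frequencies by $h_1$ and halve the list recursively down to singletons. In every node repeat the construction with $h_2$, and so on. Call the nodes of the trees for $h_m$ canonical sets.

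A canonical set has a vector of $m$ depths whose sum is at most $\lceil\log n\rceil\le\Lambda$. Sets with the same depth vector are disjoint, so there are at most $n\binom{\Lambda+m}{m}$ canonical sets. In one tree, an interval splits into at most two nodes of each depth. A box therefore splits into at most $2^m\binom{\Lambda+m}{m}$ disjoint canonical sets. Descending the trees finds them in time $\Lambda^{O(1)}$ times this bound.

**Centres.** Draw $g_{j,b}\sim\omega_j^{*2^b}$ independently. Then
$$\mathbb E|z_{j,b}(t)|^2=1-|\varphi_j(t)|^{2^{b+1}}\le2^b\sigma_j(t)^2\le2^{b-h_j(t)} .$$
Since $\sum_{i\ge1}2^{-i/4}<6$, the quantity
$$\Psi=\sum_t\prod_j\prod_{b<h_j(t)}\Big(1+2^{(h_j(t)-b)/4}|z_{j,b}(t)|\Big)$$
has expectation at most $n\mathrm e^{6m}\le2^{10\Lambda}$. We fix the centres one at a time, each time minimising the conditional expectation over the $n$ candidates. This takes $n^2\Lambda^{O(1)}$ operations and gives $\Psi\le2^{10\Lambda}$.

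**Truncation.** For a canonical set $\Gamma$, let $h_j^\Gamma=\min_{t\in\Gamma}h_j(t)$. Give each pair $(j,b)$ with $b<h_j^\Gamma$ the weight $h_j^\Gamma-b$. Call a set $A$ of such pairs *light* if its total weight is at most $44\Lambda$. For $t\in\Gamma$,
$$\sum_{A\text{ not light}}|z_A(t)|\le2^{-11\Lambda}\prod_j\prod_{b<h_j^\Gamma}\Big(1+2^{(h_j^\Gamma-b)/4}|z_{j,b}(t)|\Big)\le2^{-11\Lambda}\Psi\le2^{-\Lambda}. \tag{A.3}$$
For every $\tau>0$, the number of light sets is at most
$$\mathrm e^{44\Lambda\tau}\prod_{i\ge1}(1+\mathrm e^{-\tau i})^m\le\mathrm e^{44\Lambda\tau+m/\tau}.$$
With $\tau=\sqrt{m/\Lambda}$ this is $2^{O(\sqrt{m\Lambda})}$.

**The algorithm.** For every canonical $\Gamma$, every $\mathbf q$ with $\sum_jq_j\le4\Lambda$ and every light $A$, store $\mathcal T[\Gamma,\mathbf k',A]$, where $k_j'=q_j2^{h_j^\Gamma}$. By (A.2), there are $n\,2^{O(\sqrt{m\Lambda})}$ tables, each of length $n$.

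Given a query, split the box of each $\mathbf q$ into canonical sets $\Gamma$. The minimum $h_j^\Gamma$ is attained by a frequency in the box, so $\lfloor k_j/2^{h_j^\Gamma}\rfloor=q_j$. Thus $\mathbf k=\mathbf k'+\mathbf a$ with $0\le a_j<2^{h_j^\Gamma}$. We evaluate (4.5) for $\Gamma$, $\mathbf k'$ and $\mathbf a$ using only the light sets, and add the results.

This takes $2^{O(\sqrt{m\Lambda})}$ operations. By (A.3), each retained frequency contributes an error of at most $2^{-\Lambda}$, as does each omitted one. ∎

### A.6 Finite Precision

The algorithms compute FFTs, sums and moduli, products and powers of numbers of modulus at most one, and products of $\Lambda^{O(1)}$ factors of size $2^{O(\Lambda)}$. All exponents and numbers of summands are $2^{O(\Lambda)}$. Fixed-point numbers with $\Lambda^{O(1)}$ bits therefore give every quantity within $2^{-20\Lambda}$ of its exact value for the same discrete choices.

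Rounding can affect the choice of $\Gamma$, of a level, of a centre or of the end of a phase only by relaxing its defining inequality by this order of magnitude. The estimates above then change by at most a factor of two, which the bound $\eta/4$ allows. The factor $\Lambda^{O(1)}$ in the bit complexity is absorbed by $2^{O(\sqrt\Lambda)}$.

## B Proofs for the Results of Section 5

### B.1 Preliminaries

We may assume $\gamma<1$ and $p\ge3$. Our reductions choose their questions independently of the answers. A logarithmic number of independent runs and taking medians therefore makes all answers accurate with high probability.

Let $\varepsilon=1$ and $L=4$, and let $n=8T$ be a large power of two, so that $\varepsilon=T\Delta x$. We measure losses in grid units and put $\lambda=\mathrm e^{\Delta x}$.

Every distribution $\omega$ on the non-negative grid points is a PLD. To see this, take $f_X(g)=\omega(g)$ and $f_Y(g)=\lambda^{-g}\omega(g)$, and put the remaining mass of $f_Y$ on one further output.

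For $g\in\mathbb Z$ define
$$w(g)=(1-\lambda^{T-g})_+,\qquad W(g)=(\lambda^{T-g}-1)_+=w(g)-1+\lambda^{T-g}.$$
For both $F=w$ and $F=W$,
$$F(g-1)-(1+\lambda)F(g)+\lambda F(g+1)=(\lambda-1)\,\mathbb 1[g=T]. \tag{B.1}$$
Indeed, the left-hand side annihilates $1$ and $\lambda^{-g}$, and the value at $g=T$ is immediate. The absolute values of its coefficients sum to at most 5, and $\lambda-1\ge8/n$.

We need the following form of Behrend's construction.

**Lemma B.1.** Let $N,D\ge2$, $s=\lceil\sqrt{\log N}\rceil$ and $H=\lceil4sN^{1+2/s}(2D)^s\rceil$. There are explicit integers $\alpha_1,\dots,\alpha_N\in[0,H]$ such that for $1\le r\le D$,
$$\alpha_{i_1}+\dots+\alpha_{i_r}=r\alpha_i\quad\Longrightarrow\quad i_1=\dots=i_r=i.$$
If $D=O(\log N)$, then $H=N^{1+o(1)}$.

*Proof.* Let $Q=\lceil N^{1/s}\rceil$ and take distinct $y_1,\dots,y_N\in\{0,\dots,Q-1\}^s$. Put
$$\alpha_i=\sum_{l=0}^{s-1}y_{i,l}(DQ)^l+\|y_i\|_2^2\,(DQ)^s\le sQ^2(DQ)^s\le H.$$
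Adding at most $D$ such numbers causes no carry in the lowest $s$ digits. The equation therefore implies $\sum_hy_{i_h}=ry_i$ and $\sum_h\|y_{i_h}\|_2^2=r\|y_i\|_2^2$. Hence $\sum_h\|y_{i_h}-y_i\|_2^2=0$. ∎

### B.2 Theorem 9 of the Main Text

Let $c$ be the constant that OVH provides for $\gamma/(3p)$. Consider two sets of $N_0$ vectors of dimension $D=\lceil c\log N_0\rceil$. Split the first set into groups of $N=\lceil N_0^{1/(2p)}\rceil$ vectors, padding with repetitions. We treat one group $x_1,\dots,x_N$ at a time.

**Parameters.** Take $\alpha_i$ and $H$ from Lemma B.1, and let $n$ be the least power of two with $n\ge16(D+2)^3H$. Then $N\le n=N^{1+o(1)}$ and $D\le3pc\log n$.

Put $\mu=\lfloor\frac14\log m\rfloor$ and split the coordinates into $r=\lceil D/\mu\rceil$ blocks of size at most $\mu$. Let $R=r+1$. For large $N_0$,
$$R\le(24pc+2)\,\frac{\log n}{\log m}=o(\log n).$$
We set $C=9(24pc+2)$, so that the assumed algorithm has error at most $\eta_0=n^{-9R}$.

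**The library.** Let $A=\lfloor T/R\rfloor$. For each block $h$ and each binary pattern $\pi$ on it, define
$$J_{h,\pi}=\{A+\alpha_i:\ x_i\text{ restricted to block }h\text{ is orthogonal to }\pi\}.$$
For $\kappa\in\{-1,0,1\}$, define
$$J_\kappa=\{T+\kappa-r(A+\alpha_i):1\le i\le N\}.$$
There are at most $r2^\mu+3\le m$ sets, because $m\ge\log^2n$. All their elements are within $2DH<T/(R(R+1))$ of $T/R$, and so lie in
$$\big(T/(R+1),\ 2T/R\big). \tag{B.2}$$

Identify each set $J_j$ with its counting measure, and write $\mathbb 1_0$ for the unit mass at zero. With $\rho=n^{-7}$, the library consists of the PLDs
$$\omega_j=\frac{\mathbb 1_0+\rho J_j}{Z_j},\qquad Z_j=1+\rho|J_j| .$$

**A polynomial in the counts.** Let $S$ be the sum of the losses in $\mathbb Z$, without periodisation, for counts $\mathbf k$ with $\sum_jk_j\le n$. By (B.2), the event $S\ge n/2=4T$ needs more than $2R$ non-zero summands. Hence
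$$|\widetilde\delta(\mathbf k)-\mathbb Ew(S)|\le(nN\rho)^{2R}\le\eta_0 .$$
Define $P(\mathbf k)=\prod_jZ_j^{k_j}\cdot\mathbb EW(S)$. We have $\prod_jZ_j^{k_j}\le2$ and
$$\mathbb EW(S)=\mathbb Ew(S)-1+\lambda^T\prod_j\Big(\sum_g\omega_j(g)\lambda^{-g}\Big)^{k_j}.$$
Both products can be maintained to the required precision in polylogarithmic time per step. Each output of the algorithm therefore gives $P(\mathbf k)$ within $6\eta_0$.

By (B.2), a sum of more than $R$ non-zero losses exceeds $T$, where $W$ vanishes. Expanding the convolution powers over $\mathbb Z$ gives
$$P(\mathbf k)=\sum_{\sum_jb_j\le R}\rho^{\sum_jb_j}\prod_j\binom{k_j}{b_j}\ \Big\langle W,\ \mathop{\ast}_jJ_j^{*b_j}\Big\rangle .$$
So $P$ is a polynomial of degree at most $R$. Its homogeneous part of degree $R$ is $\frac{\rho^R}{R!}\langle W,(\sum_jk_jJ_j)^{*R}\rangle$. For any count vectors $\mathbf k$ and $\mathbf a$, it follows that
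$$\sum_{i=0}^R(-1)^{R-i}\binom RiP(\mathbf k+i\mathbf a)=\rho^R\Big\langle W,\Big(\sum_ja_jJ_j\Big)^{*R}\Big\rangle. \tag{B.3}$$
The left-hand side is obtained by only adding mechanisms. The right-hand side does not depend on $\mathbf k$.

**Testing one vector.** Let $y$ be a vector of the second set, with pattern $y_h$ on block $h$. Fix $\kappa$, and put $G_0=J_\kappa$ and $G_h=J_{h,y_h}$ for $1\le h\le r$. Inclusion–exclusion gives
$$\sum_{U\subseteq\{0,\dots,r\}}(-1)^{R-|U|}\Big(\sum_{h\in U}G_h\Big)^{*R}=R!\ G_0*\cdots*G_r .$$
We apply (B.3) for each $U$ in turn. In at most $2^RR^2$ steps this yields
$$F_\kappa=R!\,\rho^R\,\langle W,\ J_\kappa*J_{1,y_1}*\cdots*J_{r,y_r}\rangle$$
within $6\cdot4^R\eta_0$. The set $J_\kappa$ is $J_0$ shifted by $\kappa$, so (B.1) gives
$$F_{-1}-(1+\lambda)F_0+\lambda F_1=(\lambda-1)\,R!\,\rho^R\,(J_0*J_{1,y_1}*\cdots*J_{r,y_r})(T).$$

The last factor counts the solutions of $\alpha_{i_1}+\dots+\alpha_{i_r}=r\alpha_i$ in which $x_{i_h}$ is orthogonal to $y$ on block $h$ for every $h$. By Lemma B.1, this is the number of $i$ with $x_i\perp y$. The expression is thus zero if there is no such $i$, and at least $8n^{-7R-1}$ otherwise. Our error is at most $30\cdot4^Rn^{-9R}$, so we can distinguish the two cases.

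**Running time.** One vector $y$ needs at most $3\cdot2^RR^2=n^{o(1)}$ steps. A sequence of $n$ steps therefore tests $n^{1-o(1)}$ vectors. Between sequences we restore the pre-computed state by undoing the writes to memory.

One group then costs $n^{p+o(1)}+N_0\,n^{1-\gamma+o(1)}$, and all groups together cost
$$N_0^{3/2+o(1)}+N_0^{2-\gamma/(2p)+o(1)}=O\big(N_0^{2-\gamma/(3p)}\big).$$
This contradicts the choice of $c$. ∎

### B.3 Theorem 11 of the Main Text

Let $\zeta=\gamma/(20p)$, and let $f\ge3$ be a clause width that SETH provides for $\zeta$. The sparsification lemma (Impagliazzo et al., 2001) writes an $f$-CNF formula on $v$ variables, in time $2^{\zeta v}v^{O(1)}$, as a disjunction of at most $2^{\zeta v}$ $f$-CNF formulas with $O_{f,\zeta}(v)$ clauses each. Consider one of them. For a constant $F=F(f,\zeta)\ge2$, at least half of its variables occur in at most $F$ clauses.

**Parameters.** For a constant $a$, apply Lemma B.1 with $N=2^a$ and $D=aF$, and index its numbers as $\alpha(x)$, $x\in\{0,1\}^a$. Choose $a$ so large that
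$$2^a\le G:=DH+1\le2^{(1+\gamma/2)a}.$$
Select $s=a\lfloor v/(4pa)\rfloor$ variables that occur in at most $F$ clauses, and call them *inner*. Divide them into blocks $l=0,\dots,s/a-1$ of size $a$. Block $l$ meets $D_l\le D$ clauses.

Let $T$ be the least power of two with $T\ge G^{s/a}$. Then $2^s\le n\le16\cdot2^{(1+\gamma/2)s}$.

**The library.** For each clause containing an inner variable we include two PLDs. Both are laws of $\sum_l\alpha(x_l)G^l$, where $l$ ranges over the blocks meeting the clause.

- In the *free* version, the block assignments $(x_l)$ are uniform.
- In the *constrained* version, they are uniform among the assignments that make an inner literal of the clause true.

For $\kappa\in\{-1,0,1\}$ we also include a *closing* PLD. It is the law of
$$T+\kappa-\sum_lD_l\,\alpha(x_l)\,G^l$$
for a uniform assignment of all inner variables.

The library has $m\le2Fs+3$ members. All losses are non-negative, since $\sum_lD_lHG^l\le T-1$.

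**Queries.** Enumerate the assignments $y$ of the other $v-s$ variables. Discard $y$ if it violates a clause without inner variables. For each remaining clause, take the free version if $y$ already satisfies it, and the constrained version otherwise. Add closing PLD $\kappa$, and let $S_\kappa$ be the total loss.

We have $0\le S_\kappa\le2T$, so periodisation causes no error. By (B.1), the three queries give $(\lambda-1)\Pr(S_0=T)$ within $5\eta$.

The coefficient of $G^l$ in $S_0-T$ is a sum of $D_l$ values of $\alpha$ minus $D_l\alpha(x_l)$, where $x_l$ is the closing assignment. Its absolute value is less than $G$, so $S_0=T$ exactly when all these coefficients vanish. By Lemma B.1, this happens exactly when every clause uses the closing assignment on each of its blocks.

Thus $\Pr(S_0=T)=0$ unless $y$ extends to a satisfying assignment. If it does, then
$$\Pr(S_0=T)\ge2^{-s-afFs}\ge n^{-(afF+1)}.$$
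With $C=afF+3$ we have $m\le C\log n$, and error $\eta=n^{-C}$ distinguishes the two cases.

**Running time.** For one sparse formula, the pre-computation takes $O(n^p)=O(2^{v/2})$ time. The queries take
$$2^{v-s}\,n^{1-\gamma}\,v^{O(1)}\le2^{v-\gamma s/2}\,v^{O(1)}.$$
Since $\gamma s/2\ge\frac52\zeta v-O(1)$, all $2^{\zeta v}$ formulas are decided in time $2^{(1-3\zeta/2)v}v^{O(1)}$. This contradicts the choice of $f$. ∎
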